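# An exact convergence criterion for the three-dimensional subspace method based on conic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pei, Wei and Yao proved that their subspace method TSCG_Conic drives the gradients to zero when the objective is bounded below and its gradient is Lipschitz on the level set. We replace the two-sided curvature tests of that method by one test $s_k^Ty_k\ge\|s_k\|\psi(\|s_k\|)$, with $\psi$ nondecreasing. For every modulus of continuity $\omega$ of the gradient and every dimension $n\ge2$, we determine exactly which $\psi$ guarantee $\|g_k\|\to0$ for all objectives bounded below and all nonmonotone Wolfe steps. With periodic restarts the condition is $\psi>0$. Without them it is the integrability of $\log^+(1/\psi)/\log(e/\omega)$ at the origin. In particular, the unmodified TSCG_Conic converges when the gradient is only uniformly continuous on the level set, and its cluster points are stationary for every continuously differentiable objective bounded below.

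**Mathematics Subject Classification.** 90C30, 90C26.

**Keywords.** Unconstrained optimization, subspace, conic model, curvature test, global convergence.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x) \tag{1.1}$$
and with iterations of the form
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
in which $d_k$ is a descent direction and $\alpha_k>0$ is a stepsize. Write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The stepsize is commonly chosen by the conditions of Wolfe [22]. Their nonmonotone version, due to Zhang and Hager [24], reads
$$f_{k+1}\le C_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k, \tag{1.3}$$
where $0<\delta<\sigma<1$ and $C_k$ is an average of past function values.

Conjugate gradient methods, such as that of Hestenes and Stiefel (HS) [9], combine $g_{k+1}$ and $s_k$ by a fixed formula. Yuan and Stoer [23] obtained the combination by minimizing a quadratic model, and Andrei [1] added $y_k$ to the subspace. Dai and Kou [4] estimated the unknown curvature by a Barzilai–Borwein quotient [2], and Liu and Liu [14] carried this over to general functions. The conic model of Davidon [5] was combined with subspace minimization by Li *et al.* [13] and Sun *et al.* [20].

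Following these works, Wang *et al.* [21] proposed TSCG_Conic, which works on $\mathrm{Span}\{g_{k+1},s_k,y_k\}$. It uses a model direction only if $s_k^Ty_k/\|s_k\|^2$ and $\|y_k\|^2/s_k^Ty_k$ lie in a prescribed positive interval. Otherwise it takes the HS direction or $-g_{k+1}$, and it restarts after at most $4n$ nongradient steps. Their Theorem 4.6 gives
$$\lim_{k\to\infty}\|g_k\|=0 \tag{1.4}$$
when $f$ is bounded below and $g$ is Lipschitz on the level set. The Lipschitz constant enters both the bound on the stepsize and the bound on the HS direction. The subspace method of Liu *et al.* [15] is also analyzed for Lipschitz gradients.

Weaker smoothness has been treated for other methods. Kanzow and Lehmann [10] studied nonmonotone proximal gradient steps with locally Lipschitz gradients. Kanzow and Steck [11] obtained (1.4) for regularized quasi-Newton steps with uniformly continuous gradients. The result closest to ours is that of Mannel [16], who refined the cautious update of Li and Fukushima [12]. His limited memory method has stationary cluster points for continuous gradients and satisfies (1.4) for uniformly continuous ones. It bounds both curvature quotients in terms of $\|g_k\|$, and it can dispense with the upper bound when $g$ is Lipschitz [16, Sect. 3.3].

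This raises the question of how much curvature control the subspace directions of [21] need. We keep only the test
$$s_k^Ty_k\ge\|s_k\|\,\psi(\|s_k\|), \tag{1.5}$$
where $\psi:(0,\infty)\to[0,\infty)$ is nondecreasing. Consider objectives that are bounded below and whose gradient has modulus of continuity $\omega$ on the level set, and let $n\ge2$. With periodic restarts, we prove that (1.4) holds for all such objectives and all steps satisfying (1.3) if and only if $\psi$ is positive. Without periodic restarts, this holds if and only if
$$\int_0^1\frac{\log^+(1/\psi(t))}{\log(e/\omega(t))}\,dt<\infty .$$
To our knowledge, no such criterion was known even for Lipschitz gradients. TSCG_Conic corresponds to a linear $\psi$, so its convergence theorem extends to uniformly continuous gradients with no change to the method.

The test (1.5) puts no direct bound on the angle between $d_k$ and $-g_k$. Our starting point is that short steps improve this angle, an observation that goes back to Powell [17] and Gilbert and Nocedal [7]. The integral arises from counting how many steps of each length can occur while the gradient stays away from zero.

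The rest of the paper is arranged as follows. Section 2 describes the search directions, and Section 3 gives the line search and the algorithm. Section 4 states the criterion and proves its sufficiency. Section 5 proves its necessity, and Section 6 concludes.

## 2. The search directions from different models

The directions in this section are those of [21], with weaker conditions for their use. We abbreviate $g=g_{k+1}\ne0$, $s=s_k$ and $y=y_k$. The line search gives $s^Ty>0$, so
$$0<\mu:=\frac{s^Ty}{\|s\|^2}\le\lambda:=\frac{\|y\|^2}{s^Ty}.$$
Fix constants $\chi\ge2$, $\kappa_0>0$ and $\vartheta\in[0,1)$. Let $\zeta\in[1.2,1.75]$, which may vary with $k$, and put
$$V=(g\ \ s\ \ y),\qquad a=V^Tg,\qquad 
A=\begin{pmatrix}\rho&g^Ty&\varpi\\ g^Ty&s^Ty&\|y\|^2\\ \varpi&\|y\|^2&\zeta\lambda\|y\|^2\end{pmatrix}. \tag{2.1}$$
The matrix $A$ represents the model Hessian on the subspace. The estimates $\rho$ and $\varpi$ depend on the model.

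### 2.1. Conic model

The horizontal vector in [21] has the form $\beta g$. For $d=Vu$ the model is
$$\frac{a^Tu}{1+\beta a^Tu}+\frac12\frac{u^TAu}{(1+\beta a^Tu)^2}.$$
We shall not need the formulas for $\beta$ and $\varpi$.

**Situation 1: three dimensions.** The direction is
$$d_{k+1}=-\frac{VA^{-1}a}{1+\beta a^TA^{-1}a}. \tag{2.2}$$
Let $A_0$ be the lower right $2\times2$ block of $A$, which is positive definite since $\zeta>1$. Put $b=(g^Ty,\varpi)^T$. We admit (2.2) if
$$\zeta\max\{\lambda\|g\|^2,\ b^TA_0^{-1}b\}\le\rho\le\chi\lambda\|g\|^2,\qquad 1+\beta a^TA^{-1}a>0. \tag{2.3}$$

**Situation 2: two dimensions.** The conic direction of [13], given in [21, (2.21)], has the form (2.2) with the third coordinate deleted and with its own choice of $\rho$. We admit it if it is a descent direction with
$$-g^Td_{k+1}\ge\kappa_0\sqrt{\mu/\lambda}\,\|g\|\|d_{k+1}\|. \tag{2.4}$$

### 2.2. Quadratic model

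Here $\rho=\zeta\lambda\|g\|^2$ and $\varpi=\zeta\lambda g^Ty$.

**Situation 1: three dimensions.** If $g$ and $y$ are linearly independent, we admit
$$d_{k+1}=-VA^{-1}a. \tag{2.5}$$

**Situation 2: two dimensions.** The direction (2.5) with the third coordinate deleted is always defined and always admitted. We also admit the HS direction
$$d_{k+1}=-g+\frac{g^Ty}{s^Ty}\,s\qquad\text{if}\quad |g^Ty\,g^Ts|\le\vartheta\,s^Ty\,\|g\|^2. \tag{2.6}$$

An admitted direction of any of these five kinds is called a *memory direction*. At least one exists at every iteration, so the conditions of this section never force a restart.

## 3. The stepsize and algorithm

### 3.1. The nonmonotone line search

Any stepsize satisfying (1.3) may be used, whatever the initial trial step. For the reference values we require $C_0=f_0$ and
$$f_{k+1}\le C_{k+1}\le C_k-\frac{C_k-f_{k+1}}{H} \tag{3.1}$$
with a constant $H\ge1$. The monotone Wolfe search has $H=1$. The rule (3.5)–(3.7) of [21] satisfies (3.1) with $H=10^4(n+1)$, by [21, (4.12)]. Since $C_k\ge f_k$, a suitable stepsize exists whenever $f$ is continuously differentiable and bounded below.

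### 3.2. Algorithm

**Algorithm 1.**

**Require:** $x_0$ with $g_0\ne0$, a nondecreasing $\psi:(0,\infty)\to[0,\infty)$, and $R\in\{1,2,\dots\}\cup\{\infty\}$.

1. Set $d_0=-g_0$, $C_0=f_0$ and $k=0$.
2. Find $\alpha_k$ satisfying (1.3). Update $x_{k+1}$ by (1.2) and $C_{k+1}$ by (3.1). Stop if $g_{k+1}=0$.
3. If (1.5) fails, or if the last $R$ directions were memory directions, restart with $d_{k+1}=-g_{k+1}$. Otherwise take any memory direction, or make an optional restart.
4. Increase $k$ by one and return to line 2.

The value $R=\infty$ means that there are no periodic restarts. We consider infinite sequences of iterates throughout.

**Remark 3.1.** TSCG_Conic with zero stopping tolerance is an instance of Algorithm 1. In the notation of [21], each of its nongradient directions requires $\mu\ge\min\{\xi_1,\vartheta_1\}$. We therefore take $\psi(t)=\min\{\xi_1,\vartheta_1\}\,t$ and $R=4n$, and regard its other gradient steps as optional restarts. Its directions are admitted for the following reasons.

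- The three-dimensional conic direction satisfies the lower bound in (2.3) by [21, (2.13)], and its denominator is positive by [21, (2.17), (4.3)]. Case IV of [21, Lem. 4.3] gives $\rho\le L_0\|g\|^2$. Since $\lambda\ge\xi_1$, any $\chi\ge\max\{2,L_0/\xi_1\}$ will do.
- The two-dimensional conic direction satisfies $-g^Td_{k+1}\ge\kappa'\|g\|^2$ and $\|d_{k+1}\|\le\kappa''\|g\|$, by [13]; see Case III of [21, Lems. 4.3 and 4.4]. This gives (2.4) with $\kappa_0=\kappa'/\kappa''$.
- The conditions in (2.5) and (2.6) follow from [21, (2.36), (2.28)].

The positive constants $L_0,\kappa',\kappa''$ depend only on the thresholds of TSCG_Conic, and not on any Lipschitz constant.

## 4. Theoretical results

### 4.1. Properties of the search direction

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies $\omega(t)\ge\min\{t,1\}$, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Let $D=\{x:f(x)\le f_0\}$.

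**Assumption 4.1.** The function $f$ is of class $C^1$ on $\mathbb R^n$, and $\inf f>-\infty$.

**Assumption 4.2.** For the given modulus $\omega$, there is $L>0$ such that $\|g(x)-g(x')\|\le L\omega(\|x-x'\|)$ for all $x,x'\in D$.

We use the notation
$$t_k=\|s_k\|,\qquad p_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad q_k=\frac{s_k^Ty_k}{t_k}.$$
Thus (1.5) reads $q_k\ge\psi(t_k)$, and $p_k=\|g_k\|$ at a restart.

**Lemma 4.3.** *Let $\kappa=\min\{(432\chi)^{-1/2},\kappa_0,(1-\vartheta)/2\}$. Every memory direction $d_{k+1}$ satisfies*
$$\kappa\,q_k\|g_{k+1}\|\le p_{k+1}\|y_k\|. \tag{4.1}$$
*If moreover $g_{k+1}^Ts_k=0$, then $y_k^Td_{k+1}=0$.*

*Proof.* We use the notation of Section 2. Since $q_k/\|y\|=\sqrt{\mu/\lambda}$, the first claim is $p_{k+1}\ge\kappa\sqrt{\mu/\lambda}\,\|g\|$. Note that $1-\zeta^{-1/2}\ge1/12$.

*Case I (three-dimensional conic).* Let $u\in\mathbb R^3$ and $\bar u=(u_2,u_3)^T$. By (2.3),
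$$(b^T\bar u)^2\le (b^TA_0^{-1}b)\,\bar u^TA_0\bar u\le\zeta^{-1}\rho\,\bar u^TA_0\bar u .$$
Hence $u^TAu\ge(\rho u_1^2+\bar u^TA_0\bar u)/12$. The square of the off-diagonal entry of $A_0$ is $\zeta^{-1}$ times the product of its diagonal entries, so the same estimate applies to $A_0$. It follows that
$$u^TAu\ge\frac{\mu}{144}\left(u_1^2\|g\|^2+u_2^2\|s\|^2+u_3^2\|y\|^2\right)\ge\frac{\mu}{432}\|Vu\|^2 .$$
In particular, $A$ is positive definite.

Now take $u=A^{-1}a$, so that $d_{k+1}$ is a positive multiple of $-Vu$. The Cauchy inequality for $A$ gives $\|g\|^4=(Au)_1^2\le\rho\,u^TAu$. Therefore
$$p_{k+1}^2=\frac{(u^TAu)^2}{\|Vu\|^2}\ge\frac{\mu\|g\|^4}{432\rho}\ge\frac{\mu\|g\|^2}{432\chi\lambda}. \tag{4.2}$$

*Case II (quadratic).* Put $z=u_1g+u_3y$, with $u_3=0$ in two dimensions. Since $(y^Tz)^2\le\lambda\|z\|^2s^Ty$,
$$u^TAu=\zeta\lambda\|z\|^2+2u_2y^Tz+u_2^2s^Ty\ge\frac{\mu}{12}\left(\|z\|^2+u_2^2\|s\|^2\right)\ge\frac{\mu}{24}\|Vu\|^2 .$$
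The model matrix is thus positive definite in both situations. Also $\rho\le\chi\lambda\|g\|^2$, so (4.2) holds again.

*Case III (two-dimensional conic).* The claim is (2.4).

*Case IV (HS).* From (2.6) we get $-g^Td_{k+1}\ge(1-\vartheta)\|g\|^2$ and $\|d_{k+1}\|\le2\sqrt{\lambda/\mu}\,\|g\|$, which give the claim.

For the last assertion, observe that $V^Ty$ is the second column of $A$. Hence $y^TVA^{-1}a=g^Ts$, and the same identity holds in two dimensions. The HS direction is always orthogonal to $y$. ∎

### 4.2. Convergence analysis

**Lemma 4.4.** *Under Assumption 4.1, all iterates lie in $D$, and*
$$(1-\sigma)p_k\le q_k\le\|y_k\|,\qquad\sum_{k\ge0}p_kt_k<\infty. \tag{4.3}$$

*Proof.* The first two inequalities follow from (1.3) and the Cauchy inequality. By (1.3) and (3.1),
$$\delta p_kt_k\le C_k-f_{k+1}\le H(C_k-C_{k+1}).$$
Hence $\inf f\le f_k\le C_k\le f_0$, and summation completes the proof. ∎

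**Lemma 4.5.** *Suppose Assumption 4.1 holds and $g$ is uniformly continuous on $D$. Then $g$ is bounded on $D$, and Assumption 4.2 holds for some modulus.*

*Proof.* Choose $r>0$ such that $\|g(x)-g(x')\|\le1$ whenever $x,x'\in D$ and $\|x-x'\|\le r$. Let $x\in D$ with $\|g(x)\|>1$, and move from $x$ at unit speed in the direction $-g(x)$. While the point is in $D$ and within distance $r$ of $x$, the derivative of $f$ along the path is at most $1-\|g(x)\|<0$. The path therefore stays in $D$ up to distance $r$, and
$$r(\|g(x)\|-1)\le f_0-\inf f.$$
This proves boundedness. The modulus of continuity of a bounded, uniformly continuous map has a bounded concave majorant tending to zero at the origin. Rescaling and truncating this majorant gives $\omega$. ∎

In particular, the hypotheses of [21] are exactly Assumptions 4.1 and 4.2 with $\omega(t)=\min\{t,1\}$.

Define
$$W(t)=\log\frac{e}{\omega(t)}\ge1,\qquad I(\psi,\omega)=\int_0^1\frac{\log^+(1/\psi(t))}{W(t)}\,dt,$$
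where $\log^+=\max\{\log,0\}$ and $1/0=\infty$. Our criterion is
$$\psi(t)>0\ \text{ for all }t>0,\qquad\text{and}\qquad\big(R<\infty\ \text{ or }\ I(\psi,\omega)<\infty\big). \tag{4.4}$$
Since $\psi$ is nondecreasing, $I(\psi,\omega)<\infty$ already implies that $\psi$ is positive.

The next lemma shows that late iterates cannot travel far into a region where the gradient is bounded away from zero.

**Lemma 4.6.** *Suppose Assumption 4.1 and (4.4) hold. Let $U\subset D$ and $\varepsilon,L,G>0$ satisfy:*

*(a) $\|g(x)\|\ge\varepsilon$ for $x\in U$;*

*(b) $\|g(x)-g(x')\|\le L\omega(\|x-x'\|)$ for $x\in U$ and $x'\in D$ with $\|x-x'\|\le1$;*

*(c) $\|y_k\|\le G$ whenever $x_{k+1}\in U$ and (1.5) holds.*

*Then for every $r>0$ and all sufficiently large $k$ with $x_k\in U$, there is $j<k$ with $x_j\notin U$ and $\|x_k-x_j\|\le r$.*

*Proof.* Let $\mathcal K=\{k:x_k\in U\}$, which we may assume infinite.

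First, $p_k\to0$ along $\mathcal K$. Otherwise $p_k$ is bounded away from zero along a subsequence. Then $t_k\to0$ along it by (4.3), and $y_k\to0$ by (b). This contradicts $(1-\sigma)p_k\le\|y_k\|$.

For large $k\in\mathcal K$ we thus have $p_k<\varepsilon\le\|g_k\|$. So $d_k$ is a memory direction, and $q_{k-1}\ge\psi(t_{k-1})$. With $B=1/(\kappa\varepsilon(1-\sigma))$, relations (4.1) and (4.3) give
$$\max\{p_{k-1},\psi(t_{k-1})\}\le\frac{q_{k-1}}{1-\sigma}\le B\|y_{k-1}\|\,p_k. \tag{4.5}$$
By (c), $\psi(t_{k-1})\to0$ along $\mathcal K$. As $\psi$ is positive and nondecreasing, $t_{k-1}\to0$ along $\mathcal K$.

Since $\omega=e^{1-W}$, every sufficiently small $h\in(0,1)$ satisfies
$$2BL\omega(t)\le e^{-W(t)/2}<1\qquad(0<t\le h). \tag{4.6}$$
Fix such an $h$. Choose $k_0$ so that, for all $k\in\mathcal K$ with $k>k_0$, the direction $d_k$ is a memory direction and $t_{k-1}\le h$. Let $k\in\mathcal K$ be so large that $k>k_0$ and $p_k<\min\{1,p_{k_0}\}$. Let $j$ be the largest index in $[k_0,k)$ such that $j=k_0$ or $j\notin\mathcal K$.

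For $j\le i<k$ we have $i+1\in\mathcal K$. Hence (4.5), (b) and (4.6) give
$$\max\{p_i,\psi(t_i)\}\le BL\omega(t_i)\,p_{i+1}\le p_{i+1}.$$
It follows that $p_j\le p_k<p_{k_0}$, so $j\neq k_0$ and $x_j\notin U$. Iterating the same inequality gives
$$\psi(t_i)\le\prod_{l=i}^{k-1}BL\omega(t_l)\qquad(j\le i<k). \tag{4.7}$$

If $R<\infty$, then $k-j\le R$, because $d_{j+1},\dots,d_k$ are memory directions. Hence $\|x_k-x_j\|\le Rh$.

Suppose instead that $I(\psi,\omega)<\infty$. For $0<t\le h$, let $\nu(t)$ be the number of indices $i\in[j,k)$ with $t\le t_i<2t$. If $\nu(t)>0$, apply (4.7) to the first of them. All factors are at most one, and $\nu(t)$ of them are at most $2BL\omega(t)$. By (4.6),
$$\psi(t)\le e^{-\nu(t)W(t)/2}.$$
The index $i$ is counted precisely when $t\in(t_i/2,t_i]$. Consequently
$$\|x_k-x_j\|\le\sum_{i=j}^{k-1}t_i=2\int_0^h\nu(t)\,dt\le4\int_0^h\frac{\log^+(1/\psi(t))}{W(t)}\,dt.$$
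In both cases the bound is at most $r$ when $h$ is small enough. ∎

**Theorem 4.7.** *Let $\omega$ be a modulus.*

*(i) If (4.4) holds and $f$ satisfies Assumptions 4.1 and 4.2, then every sequence generated by Algorithm 1 satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*(ii) If (4.4) fails and $n\ge2$, there are a function satisfying both assumptions and a sequence generated by Algorithm 1 with $\limsup_{k\to\infty}\|g_k\|\ge1/2$. This sequence uses no optional restarts, is valid for every rule of choosing among the memory directions, and satisfies the monotone strong Wolfe conditions.*

*Proof.* For (i), let $\varepsilon,r>0$. Apply Lemma 4.6 with $U=\{x\in D:\|g(x)\|\ge\varepsilon\}$ and $G=L$. Every late iterate is within distance $r$ of a point of $D\setminus U$, so
$$\limsup_{k\to\infty}\|g_k\|\le\varepsilon+L\omega(r).$$
Now let $\varepsilon,r\to0$. Part (ii) is proved in Section 5. ∎

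**Theorem 4.8.** *Suppose Assumption 4.1 holds, and*
$$\psi(t)>0\ \text{ for all }t>0,\qquad\text{and}\qquad\Big(R<\infty\ \text{ or }\ \int_0^1\log^+\frac1{\psi(t)}\,dt<\infty\Big). \tag{4.8}$$

*(i) If $g$ is uniformly continuous on $D$, then $\|g_k\|\to0$. For $n\ge2$, condition (4.8) is also necessary for this to hold for all such functions and all sequences generated by Algorithm 1.*

*(ii) If $\psi(t)\to\infty$ as $t\to\infty$, then every cluster point of $\{x_k\}$ is stationary, with no further assumption on $f$.*

*Proof.* (i) Since $W\ge1$, condition (4.8) implies (4.4) for every modulus. Sufficiency follows from Lemma 4.5 and Theorem 4.7(i).

For necessity, by Theorem 4.7(ii) it is enough to find a modulus for which (4.4) fails. If $\psi$ vanishes somewhere, any modulus will do. Otherwise $R=\infty$, and there are $1=b_0>b_1>\cdots\to0$ with
$$\int_{b_j}^{b_{j-1}}\log^+(1/\psi(t))\,dt\ge j .$$
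Consider the function equal to $0$ at the origin, to $e^{1-j}$ on $[b_j,b_{j-1})$ and to $1$ on $[1,\infty)$. Its least concave majorant $\omega$ is a modulus with $W\le j$ on $[b_j,b_{j-1})$. Hence $I(\psi,\omega)=\infty$.

(ii) Suppose $x^*$ is a cluster point with $g(x^*)\ne0$. Choose $r,\varepsilon>0$ so that $\|g\|\ge\varepsilon$ on $U=\{x\in D:\|x-x^*\|\le2r\}$. Condition (b) of Lemma 4.6 holds for some modulus, since $g$ is uniformly continuous on compact sets.

To check (c), suppose that $x_{k+1}\in U$, that (1.5) holds and that $t_k\ge1$. Then
$$\psi(t_k)\le q_k\le p_kt_k+\sup_U\|g\|.$$
The right-hand side is bounded by (4.3), so these $t_k$ are bounded. All points $x_k$ occurring in (c) therefore lie in a bounded set, and (c) follows.

Apply Lemma 4.6 to a late iterate within distance $r$ of $x^*$. It gives a point $x_j\in D\setminus U$ within distance $2r$ of $x^*$, which is impossible. ∎

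By Remark 3.1, Theorem 4.8 applies to the original method.

**Corollary 4.9.** *Under Assumption 4.1, every cluster point of a sequence generated by TSCG_Conic is stationary. If $g$ is uniformly continuous on $D$, in particular if $D$ is bounded, then $\|g_k\|\to0$. Both statements remain true if the periodic restart is removed.*

**Remark 4.10.** Let $R=\infty$ and $n\ge2$. For Lipschitz gradients, and for Hölder gradients of any exponent, the criterion is
$$\int_0^1\frac{\log^+(1/\psi(t))}{\log(e/t)}\,dt<\infty .$$
Thus $\psi(t)=\exp(-t^{-c})$, with $c>0$, guarantees convergence exactly when $c<1$. The choice $\psi(t)=\exp(-1/(t\log(e/t)))$ on $(0,1]$ is sufficient for all Hölder gradients but not for all uniformly continuous ones.

The choice $\psi(t)=t^2$ satisfies all the conditions on $\psi$ in Theorem 4.8. It also passes every sufficiently short step in a region where $f$ is strongly convex, whatever the size of the curvature there. The fixed intervals of [21] do not have this property.

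## 5. Counterexamples

We now prove Theorem 4.7(ii), and then show that uniform continuity cannot be dropped from Corollary 4.9. As in Powell [18] and Dai [3], we prescribe iterates and gradients first and interpolate afterwards. We also use the fact that conjugacy and descent determine the search ray in the plane; see Diao [6].

All examples are built in $\mathbb R^2$. For $n>2$, let $f$ be independent of the remaining variables.

### 5.1. The iteration in the plane

Let $e_k=d_k/\|d_k\|$. We always choose $g_{k+1}\perp e_k$, so that $q_k=p_k$. By Lemma 4.3, every memory direction is then a descent direction orthogonal to $y_k$. This determines $e_{k+1}$, independently of $t_k$ and of the function values.

Write $g_k=-p_ke_k+h_k$ with $h_k\perp e_k$, and put $T_k=p_k/\|h_k\|$ when $h_k\neq0$.

After a restart at index $0$ we have $y_0=p_0e_0+g_1$. Hence $e_1$ is a positive multiple of $\|g_1\|^2e_0-p_0g_1$, and
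$$T_1=p_0/\|g_1\|,\qquad\angle(e_1,e_0)=\arctan T_1. \tag{5.1}$$
Thus $\|g_1\|$ and $T_1$ can be given any positive values.

For $k\ge1$ we take $g_{k+1}=(1+\gamma_k)h_k$ with $\gamma_k\notin\{0,-1\}$. Then $y_k=p_ke_k+\gamma_kh_k$, and
$$e_{k+1}=\operatorname{sign}(1+\gamma_k)\,\frac{\gamma_ke_k-T_kh_k/\|h_k\|}{\sqrt{\gamma_k^2+T_k^2}},\qquad T_{k+1}=\frac{T_k}{|\gamma_k|}. \tag{5.2}$$
So $e_{k+1}$ makes the angle $\arctan T_{k+1}$ with $e_k$ if $\gamma_k(1+\gamma_k)>0$, and with $-e_k$ otherwise.

Let $0<v\le1/100$. A *block* with parameter $v$ and constant $K$ is a finite sequence $x_0,\dots,x_N$ of this kind with the following properties.

**(B1)** The steps $0,\dots,N-1$ satisfy (1.5).

**(B2)** We have $p_k\le2v$ and $\|g_k\|\le2$ for $0\le k\le N$. Also $\|g_N\|\ge1/2$ and $\angle(e_N,e_0)\le2v$.

**(B3)** For $0\le j<k\le N$, the length $\ell=t_j+\dots+t_{k-1}$ satisfies
$$\ell\le K,\qquad\|x_k-x_j\|\ge\ell/4,\qquad\|g_k-g_j\|\le K\omega(\ell).$$

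**Lemma 5.1.** *If $\psi$ is positive and $I(\psi,\omega)=\infty$, then for every $v\in(0,1/100]$ there is a block with parameter $v$ and constant $K=90$.*

*Proof.* **Step 1: choice of lengths.** Fix $\bar\tau>0$ with $\omega(\bar\tau)\le1/20$. Since $W(t)\le3W(4t)$, the hypotheses imply
$$\int_0^{\bar\tau}\frac{\log^+(1/\psi(4t))}{W(t)}\,dt=\infty. \tag{5.3}$$
Starting from $U_0=v$, define successively
$$S_m=\{t\in(0,\bar\tau]:\psi(4t)\le\omega(t)^4U_{m-1}\},\qquad U_m=\omega(\tau_m)^3U_{m-1},$$
where $\tau_m\in S_m$ is chosen with $\tau_m\ge\frac12\sup S_m$. For $t\in(0,\bar\tau]\setminus S_m$ we have
$$\log^+\frac1{\psi(4t)}\le4W(t)+\log\frac1v+3\sum_{i<m}W(\tau_i). \tag{5.4}$$
If $S_m$ were empty, the integrand in (5.3) would be bounded. So the construction is well defined. Since $S_{m+1}\subset S_m$, we have $\tau_{m+1}\le2\tau_m$.

We claim that $\sum_m\tau_m=\infty$. Suppose not. Given $t\in(0,\bar\tau]$, let $m$ be the first index with $2\tau_m<t$. Then $t\notin S_m$, and $W(\tau_i)\le W(t/2)\le2W(t)$ for $i<m$. By (5.4), the integrand in (5.3) is at most
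$$4+\log(1/v)+6\,\#\{i:t\le2\tau_i\}.$$
This function is integrable, which contradicts (5.3).

**Step 2: construction.** Put $z_0=1$ and $z_m=z_{m-1}-\tau_m$. By Step 1 there is a least $M$ with $z_M<20\omega(\tau_{M+1})$, and $M\ge1$. Since $\tau_m\le\omega(\tau_m)$,
$$19\,\omega(\tau_m)\le z_m\le1\qquad(1\le m\le M). \tag{5.5}$$
For these $m$, define $a_m$ and $a_m'$ by
$$a_m=\frac{\omega(\tau_m)}{z_m},\qquad(1+a_m')(1-a_m)^2=\frac{z_{m-1}}{z_m}.$$
Then $\omega(\tau_m)\le a_m\le1/19$. As $1\le z_{m-1}/z_m\le1+a_m$, we also have $2a_m\le a_m'\le4a_m$.

The block has $N=3M+1$ steps. The first has length $t_0=4\tau_{M+1}$ and ends with $\|g_1\|=z_M$. The others form triples, labelled $m=M,M-1,\dots,1$ in order of occurrence. In triple $m$ we take
$$\text{lengths }\ (4\tau_m,\ 4\tau_m,\ \tau_m),\qquad\text{values of }\gamma_k\ \ (a_m',\ -a_m,\ -a_m).$$
Choose $T_1$ so that $T_N=v$. Since $|\gamma_k|\le1/2$, (5.2) gives
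$$\sum_{i=1}^kT_i\le2T_k\le2v\qquad(1\le k\le N). \tag{5.6}$$
Moreover, $T_k\ge U_m$ for each step $k$ of triple $m$, because $a_i^2a_i'\ge\omega(\tau_i)^3$.

For $k\ge1$ write $g_k=w_k\hat g_k$, where $w_k=z_M\prod_{1\le i<k}(1+\gamma_i)$. During triple $m$, the number $w_k$ passes from $z_m$ to $z_{m-1}$ and stays in $[z_m,2z_m]$. We have $\|\hat g_1\|=1$, and $\hat g_{k+1}$ is the projection of $\hat g_k$ onto $e_k^\perp$. Hence
$$\|\hat g_{k+1}-\hat g_k\|\le T_k,\qquad1-2v\le\|\hat g_k\|\le1. \tag{5.7}$$

**Step 3: properties (B1) and (B2).** For a step $k$ of triple $m$,
$$p_k=\frac{\|g_k\|T_k}{\sqrt{1+T_k^2}}\ge\frac{z_mU_m}{4}\ge\omega(\tau_m)^4U_{m-1}\ge\psi(4\tau_m)\ge\psi(t_k).$$
For the first step, (5.5) and $\tau_{M+1}\le2\tau_M$ give $z_M\ge\omega(\tau_{M+1})$. Hence
$$p_0=z_MT_1\ge\omega(\tau_{M+1})U_M\ge\psi(t_0).$$
This proves (B1).

By (5.1), (5.2) and (5.6), the third direction of each triple is within angle $2v$ of $-e_0$. We call these steps backward. All other directions, including $e_N$, are within angle $2v$ of $e_0$, and we call them forward. The rest of (B2) follows from (5.1), (5.7), $T_k\le v$ and $w_N=1$.

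**Step 4: property (B3).** The total length is at most $9\sum_{m\le M}\tau_m+4\bar\tau\le10$.

Each neighbour of a backward step is a forward step at least twice as long, and no two backward steps share a neighbour. In any run of two or more consecutive steps, the forward length is therefore at least twice the backward length. Hence
$$\|x_k-x_j\|\ge(1/3-2v)\ell\ge\ell/4.$$
This is also true for a single step.

For the gradient estimate, first let $j\ge1$ and write
$$g_k-g_j=w_k(\hat g_k-\hat g_j)+(w_k-w_j)\hat g_j .$$
Suppose step $k-1$ belongs to triple $m$. Then (5.6) and (5.7) give
$$w_k\|\hat g_k-\hat g_j\|\le4z_mT_{k-1}\le4z_m|\gamma_{k-1}|\le16\,\omega(\tau_m)\le16\,\omega(\ell).$$
The complete triples between $j$ and $k$ change $w$ by a total of at most $\min\{\ell,1\}\le\omega(\ell)$. At most four other steps remain, and each changes $w$ by at most $8\omega(\ell)$. Hence $\|g_k-g_j\|\le49\,\omega(\ell)$.

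Finally, $\|g_1-g_0\|\le2z_M\le40\,\omega(t_0)$, which settles the case $j=0$. ∎

### 5.2. Necessity of the criterion

We use the Whitney–Glaeser extension theorem ([8]; see also [19, Chap. VI]) in the following form. Let bounded data $(f_k,g_k)$ be given on a closed set of distinct points $x_k$. Suppose that, for some $K'$ and all $j,k$,
$$\begin{aligned}\|g_k-g_j\|&\le K'\omega(\|x_k-x_j\|),\\ |f_k-f_j-g_j^T(x_k-x_j)|&\le K'\|x_k-x_j\|\,\omega(\|x_k-x_j\|).\end{aligned} \tag{5.8}$$
Then there is a bounded $C^1$ function with these values and gradients, whose gradient has a multiple of $\omega$ as a modulus of continuity on the whole space.

*Proof of Theorem 4.7(ii).* In every case we set
$$f_0=0,\qquad f_{k+1}=f_k+g_k^Ts_k=f_k-p_kt_k. \tag{5.9}$$
Together with $g_{k+1}^Ts_k=0$, this gives the monotone strong Wolfe conditions, and hence (1.3).

*Case I: $\psi(t_*)=0$ for some $t_*>0$, and $R=\infty$.* Take $t_k=t_*$ for all $k$, $\|g_1\|=1$, $T_1=v\le1/100$ and $\gamma_k=-2$. Every step passes (1.5). By (5.2), $T_k=2^{1-k}v$, and all directions are within angle $2v$ of $e_0$. For $k\ge1$ we have $\|g_{k+1}\|=\|g_k\|/\sqrt{1+T_k^2}$, so $1/2\le\|g_k\|\le1$ and $p_k\le T_k$. The data are therefore bounded, and the points are at least $t_*/2$ apart. Hence (5.8) holds, and the extension theorem gives the required function.

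*Case II: $\psi(t_*)=0$ for some $t_*>0$, and $R<\infty$.* Stop the sequence of Case I at $N=R$. This gives a block for every $v$, with $K=\max\{Rt_*,2/\omega(t_*)\}$.

*Case III: $\psi$ is positive, $R=\infty$ and $I(\psi,\omega)=\infty$.* Lemma 5.1 gives a block for every $v$, with $K=90$.

In Cases II and III it remains to join infinitely many blocks. Put $S=10(K+1)$, and choose parameters $v_i$ with $\sum_iv_i\le1/100$. In Case III require also $2v_i<\psi(S)$.

From the last point of a block, take a step of length $S$ along its last direction $e_N$. Start the next block at the point reached, rotated so that its first direction is orthogonal to $e_N$. The new gradient is then orthogonal to the connecting step. Algorithm 1 must restart there. In Case II this is because $R$ memory directions have been used. In Case III it is because $q_N=p_N\le2v_i<\psi(S)$.

Start the first block in the direction $(1,0)$, and turn alternately left and right. By (B2), every connecting step is within angle $1/50$ of $(1,0)$ or $(0,1)$. It therefore increases the sum of the two coordinates by at least $S/2=5K+5$. Within a block this sum varies by at most $2K$. Hence distinct blocks are at distance at least $1$, and the set of iterates is closed.

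Block $i$ and its connecting step lower the value (5.9) by at most $2v_i(K+S)$. So the data are bounded, and (5.8) holds for points in different blocks. For $j<k$ in the same block and $l\in\{j,k\}$, (5.9) and (B3) give
$$|f_k-f_j-g_l^T(x_k-x_j)|=\Big|\sum_{i=j}^{k-1}(g_i-g_l)^Ts_i\Big|\le K\ell\,\omega(\ell).$$
Since $\ell\le4\|x_k-x_j\|$, both inequalities in (5.8) hold within a block with $K'=16K$.

The extension theorem now yields a function satisfying Assumptions 4.1 and 4.2. On it, Algorithm 1 generates the prescribed sequence with the stepsizes $\alpha_k=t_k/\|d_k\|$, whichever memory directions are chosen. At the end of every block, $\|g_k\|\ge1/2$. ∎

### 5.3. The role of uniform continuity

**Proposition 5.2.** *Let $n\ge2$, and fix any thresholds for TSCG_Conic. There are a bounded $C^\infty$ function and stepsizes satisfying (1.3) for which TSCG_Conic gives $\|g_k\|\ge1$ for all $k$.*

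*Proof.* For $j=0,1,\dots$, let $t=2^{-j}t_*$ and $G=t^{-2}$, where $t_*>0$ is small. At $k=3j$, prescribe
$$g_k=(-1,0),\qquad g_{k+1}=(0,-G),\qquad g_{k+2}=(G^{-1},-1),$$
$$s_k=t(1,0),\qquad s_{k+1}=t(1,G^{-1}),\qquad s_{k+2}=t\,(1-G-G^{-1}+G^{-2},\ G^{-1}+G^{-3}).$$
Define the function values by (5.9).

For $i=k,k+1$ we have $g_{i+1}^Ts_i=0$ and $s_i^Ty_i=t$, so $\lambda\ge\mu\ge1/(2t)$. For small $t_*$, all upper curvature tests of [21] fail and both HS tests hold. Formula (2.6) then gives positive multiples of $s_{k+1}$ and $s_{k+2}$.

On the third step, $g_{k+3}^Ts_{k+2}>0$, $\|y_{k+2}\|\le2$ and $\|s_{k+2}\|\ge1/(2t)$. Thus $\mu\le4t$, all lower curvature tests fail, and $d_{k+3}=-g_{k+3}$.

The restart quantity $2(f_{i+1}-f_i)/(g_i+g_{i+1})^Ts_i$ of [21] equals $2$ on the first two steps and is negative on the third. At most two consecutive directions are nongradient ones. So no other restart occurs. All steps satisfy (1.3).

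Each cycle lowers the function value by at most $4t$, so the values are bounded. The points are distinct and tend to infinity. Multiply each affine function $f_k+g_k^T(x-x_k)$ by a smooth cutoff with values in $[0,1]$ that equals one near $x_k$. Choose the supports in disjoint balls about $x_k$ of radii at most $1/\|g_k\|$. The sum is the required function. ∎

## 6. Conclusion

(i) For objectives bounded below, TSCG_Conic drives the gradients to zero when the gradient is uniformly continuous on the level set. Continuous differentiability alone makes its cluster points stationary, but does not guarantee that the gradients tend to zero.

(ii) The two-sided curvature tests can be replaced by (1.5). For every modulus of continuity and $n\ge2$, condition (4.4) is necessary and sufficient for convergence under all steps satisfying (1.3).

(iii) The counterexamples have unbounded level sets, and we do not claim that a particular line search routine would return their stepsizes. The numerical effect of the weaker test has not been studied here.
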